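# On the Bandwidth of Sensor-Quantized Linear Control Systems: Krasovskii Solutions meet Liouville's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant $\dot x=Ax+Bu$ is controlled by $u=Kq(x)$, where $q$ is a uniform quantizer, and each sensor transmits whenever its reading changes. We ask when this loop needs only finite bandwidth, with no hysteresis and no dwell time. If the diagonal of $BK$ is nonnegative, then from almost every initial state the Krasovskii solution is unique and transmits finitely often in bounded time. If the diagonal is positive and $A+BK$ is Hurwitz, the long-run transmission rate is, almost everywhere, at most an explicit multiple of $-\operatorname{trace}A$. For generic plants with at least three states and at least two inputs, a stabilizing gain with finite rate exists if and only if $\operatorname{trace}A<0$. When the trace of such a plant is nonnegative, every stabilizing gain leaves an open set of initial states without a complete Carathéodory solution. One controller state restores a finite rate for every stabilizable plant whose input matrix has no zero row.

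**Keywords:** Quantization, Krasovskii Solutions, Chattering, Transmission Rate, Pole Placement.

## 1. Introduction

A quantizer provides a simple communication protocol: each sensor stays silent until its reading changes. No common clock is needed, but nothing in the protocol limits the number of messages. A solution may slide along the boundary between two quantization regions, or cross it faster and faster.

Ferrante, Gouaisbaut and Tarbouriech [9] study linear state feedback through uniform quantizers. For every gain that makes $A+BK$ Hurwitz, they obtain by semidefinite programming an ellipsoid that is uniformly globally asymptotically stable for the Krasovskii solutions. In their robot example they adopt the protocol above in order to communicate with finite bandwidth. In this paper we ask for which gains the bandwidth is in fact finite, and which plants admit such a gain.

The usual remedy for chattering is to change the sensor. Ceragioli, De Persis and Frasca [5] show that quantized consensus can lack complete Carathéodory solutions on a set of positive measure, and they bound the data rate after adding hysteresis; see also [8]. For memoryless switching, the results we know concern special structures:

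- With a single relay, fast switching is governed by the sign of the first nonzero Markov parameter [12].
- Conditions excluding Zeno behavior in bimodal piecewise affine systems are given in [14].
- For an opinion model in which $A$ is diagonal and the feedback matrix is nonnegative with zero diagonal, complete Carathéodory solutions exist from every point [6].

These results do not bound the transmission rate of a general loop with several memoryless quantizers, and they do not address the choice of the gain.

### Contribution

The answer is governed by the trace of the open-loop matrix.

First, we show that a nonnegative diagonal of $BK$ excludes chattering from almost every initial state. Under a mild coupling assumption, this condition is also necessary. The use of volume to show that singular trajectories are negligible is known; see Aizenman [1] and Clark and Bloch [7]. When the diagonal vanishes, the existence of an almost everywhere defined flow also follows from Ambrosio [3].

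Second, we turn the volume argument into a rate bound. If $(BK)_{ii}>0$, each transmission of sensor $i$ expands volume by a definite factor. Inside the invariant ellipsoid of [9], this expansion must be paid for by the contraction $e^{t\operatorname{trace}A}$ of the plant. In an example, the resulting bound is asymptotically within a factor two of the true rate.

Third, we solve the design problem for generic plants with $n\ge3$ states and $m\ge2$ inputs: a stabilizing gain with finite rate exists exactly when $\operatorname{trace}A<0$. The plant itself may be unstable. Sufficiency rests on a feedback version of Mirsky's theorem [13], which assigns the spectrum and the diagonal of $A+BK$ together. A first-order compensator removes the trace condition for all stabilizable plants in which $B$ has no zero row.

Section 2 collects facts on quantized vector fields, and Section 3 states the problems. Section 4 contains the main results. Section 5 connects them with the semidefinite programs of [9], and Section 6 gives two examples.

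**Notation.** The vectors $e_i$ form the standard basis, and $b_i^{\mathsf T}$ is row $i$ of $B$. We write $\operatorname{He}(X)=X+X^{\mathsf T}$, $\operatorname{adj}X$ for the adjugate, and $\bullet$ for a symmetric block. For $P>0$, $\mathcal E(P)=\{x:x^{\mathsf T}Px\le1\}$. The symbol $\operatorname{vol}$ and the words "null" and "almost every" refer to Lebesgue measure. A property is *generic* if it holds outside a proper algebraic set. Throughout, $n\ge2$.

## 2. Background on quantized vector fields

### 2.1 Preliminary definitions

Given positive steps $\Delta=(\delta_1,\dots,\delta_n)$ and $A,M\in\mathbb R^{n\times n}$, consider

$$
\dot x=Ax+Mq(x),\qquad q_i(x)=\delta_i\operatorname{sign}(x_i)\left\lfloor |x_i|/\delta_i\right\rfloor. \tag{2.1}
$$

A locally absolutely continuous function is a *Carathéodory solution* if it satisfies (2.1) at almost every time. It is a *Krasovskii solution* if, at almost every time,

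$$
\dot x\in Ax+M\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\{q(y):|y-x|\le\varepsilon\}.
$$

A solution is *complete* if it is defined on $[0,\infty)$.

The hyperplanes $H_{i,k}=\{x:x_i=k\delta_i\}$, $k\in\mathbb Z\setminus\{0\}$, are the *$i$-walls*. The connected components of the complement of all walls are the *cells*. On a cell $C$ the quantizer has a constant value $q_C$. We write $f_C(x)=Ax+Mq_C$ and denote by $\varphi_C$ the flow of this affine field on $\mathbb R^n$.

A point $y$ is *simple* if it lies on exactly one wall $H_{i,k}$. It then separates a cell $C^-$, where $x_i<k\delta_i$, from a cell $C^+$, and $q_{C^+}-q_{C^-}=\delta_ie_i$. The normal velocities $v^\pm=e_i^{\mathsf T}f_{C^\pm}(y)$ therefore satisfy

$$
v^+-v^-=\delta_iM_{ii}. \tag{2.2}
$$

**Definition 2.1.** A simple point is a *crossing point* if $v^-v^+>0$, and a *trapping point* if $v^->0>v^+$. A Krasovskii solution is *regular* if it meets the walls only at crossing points.

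Near a crossing point, the $i$th component of every admissible velocity has a fixed sign and is bounded away from zero. Every Krasovskii solution through that point thus passes from one affine flow to the other at an isolated instant. This has two consequences.

- **(R1)** A regular solution has finitely many crossings on each compact interval of its domain, and is a Carathéodory solution.
- **(R2)** A Krasovskii solution that agrees with a regular one at some time agrees with it on their whole common domain. Indeed, the set of times of agreement is both closed and open.

For $x$ in a cell, let $\phi(\cdot,x)$ be the regular solution from $x$ with largest domain $[0,T(x))$. For $t<T(x)$, let $N_i(t,x)$ count its crossings of $i$-walls during $[0,t]$. Let $D_t$ be the set of such $x$ for which $T(x)>t$ and $\phi(t,x)$ lies in a cell. Finally, put $\Phi_t=\phi(t,\cdot):D_t\to\mathbb R^n$.

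### 2.2 Technical results

The first lemma combines Liouville's formula with the classical saltation matrix [2].

**Lemma 2.1.** *The set $D_t$ is open, and $\Phi_t$ is a diffeomorphism onto its image. Suppose that the $\ell$th crossing of $\phi(\cdot,x)$ in $[0,t]$ occurs at time $t_\ell$ on an $i_\ell$-wall, with arrival speed $\sigma_\ell=|\dot\phi_{i_\ell}(t_\ell^-,x)|$. Then*

$$
\det D\Phi_t(x)=e^{t\operatorname{trace}A}\prod_\ell\left(1+\frac{\delta_{i_\ell}M_{i_\ell i_\ell}}{\sigma_\ell}\right). \tag{2.3}
$$

*Proof.* By transversality and the implicit function theorem, solutions starting near $x$ visit the same cells, with crossing times that depend smoothly on the initial state. Hence $D_t$ is open and $\Phi_t$ is smooth.

Suppose there is one crossing, from $C$ to $C'$ at a point $y$ of an $i$-wall. Then

$$
\Phi_t(x)=\varphi_{C'}\big(t-t_1(x),\varphi_C(t_1(x),x)\big),\qquad Dt_1=-\frac{e_i^{\mathsf T}e^{At_1}}{e_i^{\mathsf T}f_C(y)}.
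$$

Differentiation gives

$$
D\Phi_t(x)=e^{A(t-t_1)}\left(I+\frac{(f_{C'}(y)-f_C(y))\,e_i^{\mathsf T}}{e_i^{\mathsf T}f_C(y)}\right)e^{At_1}.
$$

Here $f_{C'}-f_C=\pm\delta_iMe_i$ and $e_i^{\mathsf T}f_C(y)=\pm\sigma_1$, with the same sign. The middle factor therefore has determinant $1+\delta_iM_{ii}/\sigma_1$. This number is the ratio of the outgoing to the incoming normal velocity, so it is positive. Composition gives (2.3) in general. Injectivity of $\Phi_t$ follows from (R2). $\square$

The continuity of the crossing times also shows that $T$ and $N_i$ are measurable. The next lemma is standard; compare [5, Proposition 1].

**Lemma 2.2.** *A trapping point has a neighborhood from which no Carathéodory solution is complete.*

*Proof.* Let $y$ be a trapping point on an $i$-wall. Choose $r,c,\bar\nu>0$ such that the ball of radius $2r$ about $y$ meets no other wall and, on this ball,

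$$
e_i^{\mathsf T}f_{C^-}\ge c,\qquad e_i^{\mathsf T}f_{C^+}\le-c,\qquad |f_{C^\pm}|\le\bar\nu .
$$

On the wall itself, $q$ takes one of the values $q_{C^\pm}$.

Suppose $\psi$ is a complete Carathéodory solution with $|\psi(0)-y|<\min\{r,cr/\bar\nu\}$. It stays in the ball during $[0,r/\bar\nu]$. At almost every time of this interval at which $\psi_i=y_i$ we have $\dot\psi_i=0$, whereas the equation gives $|\dot\psi_i|\ge c$. These times therefore form a null set. Hence $\frac{d}{dt}|\psi_i-y_i|\le-c$ almost everywhere on the interval. This makes $|\psi_i-y_i|$ negative at time $r/\bar\nu$, a contradiction. $\square$

## 3. Problem statement

### 3.1 System description

Consider the plant $\dot x=Ax+Bu$, with $B\in\mathbb R^{n\times m}$, under the feedback $u=Kq(x)$. The closed loop is (2.1) with $M=BK$. We put $F=A+BK$ and call $K$ *stabilizing* if $F$ is Hurwitz.

We use the following results of [9, Propositions 4.1 and 4.2 and their proofs]. Suppose that $P>0$, diagonal $S_1,S_2>0$ and $\tau>0$ satisfy

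$$
\begin{bmatrix}\operatorname{He}(PF)+\tau P&PM-S_2\\ \bullet&-S_1-2S_2\end{bmatrix}<0,\qquad \Delta^{\mathsf T}S_1\Delta\le\tau. \tag{3.1}
$$

Then every maximal Krasovskii solution enters $\mathcal E(P)$ in finite time. Moreover, $\mathcal E(P)$ is *strongly forward invariant*, meaning that no Krasovskii solution leaves it. For given $K$ and $\tau$, (3.1) is feasible if and only if $F+\frac\tau2I$ is Hurwitz.

Sensor $i$ transmits whenever $q_i(x)$ changes. An execution of this protocol that runs for all time, with finitely many messages in each bounded interval, is a complete Carathéodory solution. Condition (3.1) does not ensure that one exists, even for almost every initial state.

**Example 3.1.** The robot of [9, Example 6.3], with the gain designed there, has $\Delta=(\pi/12,\,2,\,0.01)$ and

$$
\dot x_2=-0.01x_2-10.7991\,q_1(x)-3.7784\,q_2(x)-6.6328\,q_3(x).
$$

At the simple point $y=(0,2,-0.015)$ one finds $v^-\approx0.046$ and $v^+\approx-7.51$, so $y$ is a trapping point. For the matrix $P$ reported there, $y^{\mathsf T}Py\approx0.165$. By Lemma 2.2, the protocol breaks down on an open subset of the certified ellipsoid. The stability statements of [9] concern Krasovskii solutions and are not affected.

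**Definition 3.1.** The loop is *chattering-free* if $T(x)=\infty$ for almost every $x$. It has *finite rate* if, in addition, there is $R<\infty$ such that

$$
\limsup_{t\to\infty}\frac1t\sum_{i=1}^nN_i(t,x)\le R\qquad\text{for almost every }x.
$$

If $T(x)=\infty$, then (R2) shows that the maximal Krasovskii solution from $x$ is unique. Each of its messages need only name a sensor and a direction, so $R\lceil\log_2 2n\rceil$ bounds the average bit rate.

**Problem 3.2** (Bandwidth analysis). Given $A,B,K,\Delta$, decide whether the loop is chattering-free, and bound its rate.

**Problem 3.3** (Stabilization). Given $A,B,\Delta$, decide whether some stabilizing gain has finite rate.

## 4. Main results

We begin by locating trapping points. By (2.2), they require $M_{ii}<0$. The converse is not automatic, because the jumps caused by the other sensors may skip the trapping range of velocities.

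Call sensor $i$ *coupled* if there is $j\ne i$ with $F_{ij}\ne0$ such that at least one of the following holds:

- $F_{ii}\delta_i/(F_{ij}\delta_j)$ is irrational;
- $A_{il}\neq0$ for some $l\notin\{i,j\}$.

Put $\rho_i=\sum_{j\ne i}|A_{ij}|\delta_j$. The *dead zone* is the cell containing the origin.

**Lemma 4.1.** *Let $M_{ii}<0$.*

*(a) If sensor $i$ is coupled, some $i$-wall contains a trapping point.*

*(b) If $A_{ii}\delta_i>-\rho_i$ and $F_{ii}\delta_i<\rho_i$, the boundary of the dead zone contains a trapping point.*

*Proof.* (a) By (2.2), a simple point of an $i$-wall is trapping exactly when $v^+\in J:=(\delta_iM_{ii},0)$. For integers $k\ge1$ and $h$, consider the simple point

$$
y=k\delta_ie_i+(h\delta_j+\varepsilon\operatorname{sign}h)e_j+re_l,\qquad 0<\varepsilon<\delta_j,\quad |r|<\delta_l,
$$

where the last term is omitted if the ratio is irrational. At this point

$$
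v^+=kF_{ii}\delta_i+hF_{ij}\delta_j+A_{il}r+\varepsilon A_{ij}\operatorname{sign}h.
$$

If the ratio is irrational, the numbers $kF_{ii}\delta_i+hF_{ij}\delta_j$ are dense in $\mathbb R$, so one of them lies in $J$. If it is rational, choose $k,h$ to make this number zero, and choose $r$ with $A_{il}r\in J$. In both cases $v^+\in J$ for small $\varepsilon$.

(b) On the face $\{x_i=\delta_i,\ |x_j|<\delta_j\text{ for }j\ne i\}$ we have $v^-=A_{ii}\delta_i+\eta$ and $v^+=F_{ii}\delta_i+\eta$, where $\eta=\sum_{j\neq i}A_{ij}x_j$. The range of $\eta$ is $(-\rho_i,\rho_i)$, or $\{0\}$ if $\rho_i=0$. By assumption, this range meets the nonempty interval $(-A_{ii}\delta_i,-F_{ii}\delta_i)$. $\square$

### 4.1 Bandwidth analysis

The first result needs no stability assumption.

**Proposition 4.1.** *Consider the following statements about (2.1).*

*(i) $M_{ii}\ge0$ for all $i$.*

*(ii) The loop is chattering-free.*

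*(iii) A complete Carathéodory solution starts from almost every point.*

*Then (i) implies (ii), and (ii) implies (iii). If every sensor with $M_{ii}<0$ is coupled, the three statements are equivalent.*

*Proof.* That (ii) implies (iii) is (R1). Under the coupling assumption, (iii) implies (i) by Lemmas 4.1(a) and 2.2.

Assume (i). Fix $t>0$ and a ball $U$. It suffices to show that $T(x)>t$ for almost every $x\in U$.

*Step 1: almost no solution has accumulating crossings.* The field has linear growth. Hence, during $[0,t]$, solutions from $U$ stay in some cube $Q$ and have speed at most some $\bar\nu>0$. By (i), every factor of the product in (2.3) is at least one. Since $\Phi_s$ is injective,

$$
\operatorname{vol}\Phi_s^{-1}(E)\le\kappa\operatorname{vol}E,\qquad \kappa=e^{t|\operatorname{trace}A|}, \tag{4.1}
$$

for every Borel set $E$ and every $s\le t$.

Let $Q_\varepsilon$ be the set of points of $Q$ within distance $\varepsilon$ of a wall. For some constant $c$ and all small $\varepsilon$, we have $\operatorname{vol}Q_\varepsilon\le c\varepsilon$. Let $N(x)\in\mathbb N\cup\{\infty\}$ be the number of crossings in the open interval $(0,\min\{t,T(x)\})$. Let $\vartheta_\varepsilon(x)$ be the time spent in $Q_\varepsilon$ during that interval.

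Take any finite collection of these crossing times. For small $\varepsilon$, they are the centers of disjoint subintervals of length $2\varepsilon/\bar\nu$, on which the solution lies in $Q_\varepsilon$. Thus

$$
N(x)\le\liminf_{\varepsilon\to0}\frac{\bar\nu\,\vartheta_\varepsilon(x)}{2\varepsilon}.
$$

A regular solution is on a wall at only countably many times. Tonelli's theorem and (4.1) therefore give

$$
\int_U\vartheta_\varepsilon\,dx\le\int_0^t\operatorname{vol}\Phi_s^{-1}(Q_\varepsilon)\,ds\le t\kappa c\varepsilon .
$$

By Fatou's lemma, $N$ is integrable on $U$, and so it is finite almost everywhere.

*Step 2: almost no solution ceases to be regular after finitely many crossings.* Suppose $T(x)\le t$ and $N(x)<\infty$. There are a rational $s<T(x)$ and a cell $C$ such that the solution stays in $C$ during $[s,T(x))$. Its limit $y$ at time $T(x)$ lies on a wall and is not a crossing point, since otherwise the regular solution could be extended.

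Suppose that $y$ is a simple point of an $i$-wall and $e_i^{\mathsf T}f_C(y)\ne0$. If $C=C^-$, then $v^->0$, and (2.2) gives $v^+>0$. If $C=C^+$, then $v^+<0$, and (2.2) gives $v^-<0$. Either way $y$ would be a crossing point.

Hence $y$ belongs to the union $Y_C$ of all intersections of two distinct walls and all sets $\{y\in H_{i,k}:e_i^{\mathsf T}f_C(y)=0\}$. Each nonempty set in this countable family is either an affine subspace of dimension $n-2$, or a wall invariant under $\varphi_C$. It follows that $Z_C=\varphi_C(\mathbb R\times Y_C)$ is a countable union of hyperplanes and smooth images of $\mathbb R^{n-1}$, and so is null.

We have shown that $x\in\Phi_s^{-1}(Z_C)$. This set is null because $\Phi_s$ is a diffeomorphism, and there are only countably many pairs $(s,C)$. $\square$

A chattering-free loop may still transmit at an exponentially growing rate, as Example 6.2 shows. The next result rules this out when the diagonal is positive.

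**Proposition 4.2.** *Let $M_{ii}\ge0$ for all $i$. Let $\Omega$ be compact and strongly forward invariant, and let $\nu_i>0$ bound $|e_i^{\mathsf T}(Ax+Mq(x))|$ on $\Omega$. Put*

$$
\lambda_i=\ln\left(1+\frac{\delta_iM_{ii}}{\nu_i}\right),\qquad \Lambda(t,x)=\sum_{i=1}^n\lambda_iN_i(t,x).
$$

*Then, for all $t\ge0$,*

$$
\int_\Omega e^{\Lambda(t,x)}\,dx\le e^{-t\operatorname{trace}A}\operatorname{vol}\Omega . \tag{4.2}
$$

*Moreover, for almost every $x$ whose solution enters $\Omega$,*

$$
\limsup_{t\to\infty}\frac{\Lambda(t,x)}t\le-\operatorname{trace}A. \tag{4.3}
$$

*If $K$ is stabilizing and $P$ satisfies (3.1), then (4.3) holds for almost every $x\in\mathbb R^n$ with*

$$
\nu_i=\sqrt{e_i^{\mathsf T}FP^{-1}F^{\mathsf T}e_i}+\sum_{j=1}^n|M_{ij}|\delta_j. \tag{4.4}
$$

*In particular, every stabilizing gain with $M_{ii}>0$ for all $i$ has finite rate, with $R=-\operatorname{trace}A/\min_i\lambda_i$.*

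*Proof.* By Proposition 4.1, almost every solution is regular for all time. By Fubini's theorem, for almost every $t$ the set $D_t$ contains almost all of $\Omega$. Fix such a $t$.

In $\Omega$, arrival speeds at $i$-walls are at most $\nu_i$. So (2.3) gives

$$
\det D\Phi_t(x)\ge e^{t\operatorname{trace}A+\Lambda(t,x)},\qquad x\in\Omega\cap D_t.
$$

The map $\Phi_t$ sends $\Omega\cap D_t$ injectively into $\Omega$. The integral of its Jacobian is thus at most $\operatorname{vol}\Omega$, which is (4.2). Since $\Lambda$ is nondecreasing in $t$, approximation from the right extends (4.2) to all $t$.

By Markov's inequality, for each integer $k\ge1$,

$$
\operatorname{vol}\{x\in\Omega:\Lambda(k,x)\ge-k\operatorname{trace}A+2\ln k\}\le k^{-2}\operatorname{vol}\Omega.
$$

The Borel–Cantelli lemma and the monotonicity of $\Lambda$ give (4.3) on $\Omega\setminus Z$, for some null set $Z$.

Suppose now that $T(x)=\infty$ and that the solution from $x$ enters $\Omega$. Then $x\in D_s$ and $\Phi_s(x)\in\Omega$ for some rational $s$. The finitely many crossings before time $s$ do not affect (4.3). So (4.3) holds unless $x$ lies in the null set $\bigcup_{s\in\mathbb Q_{\ge0}}\Phi_s^{-1}(Z)$.

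For the last claims, take $\Omega=\mathcal E(P)$. The identity $Ax+Mq(x)=Fx+M(q(x)-x)$ shows that (4.4) is an admissible bound. $\square$

**Remark 4.1.** Inequality (4.2) also controls transients. If the initial state is uniformly distributed in $\mathcal E(P)$, the probability that $\Lambda(t,x)$ exceeds $-t\operatorname{trace}A+r$ is at most $e^{-r}$.

### 4.2 Stabilization

A stabilizing gain satisfies $\operatorname{trace}M<-\operatorname{trace}A$. This leads to the following obstruction.

**Proposition 4.3.** *Let $\operatorname{trace}A\ge0$, and let $B$ and $\Delta$ be arbitrary. In each of the following cases the loop has a trapping point, and hence a nonempty open set of initial states with no complete Carathéodory solution:*

*(a) for almost every stabilizing $K$;*

*(b) for every stabilizing $K$, if each row of $A$ has at least two nonzero off-diagonal entries;*

*(c) for every stabilizing $K$, if $|A_{ii}|\delta_i<\rho_i$ for all $i$. In this case there is a trapping point on the boundary of the dead zone.*

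*Proof.* For a stabilizing gain, $\operatorname{trace}M<0$, so the set $\mathcal I=\{i:M_{ii}<0\}$ is nonempty.

(a) For each $i$ with $b_i\ne0$, fix some $j\ne i$. The affine map $K\mapsto(F_{ii},F_{ij})$ is onto $\mathbb R^2$. So for almost every $K$, all these sensors are coupled through an irrational ratio. Since $b_i\ne0$ for $i\in\mathcal I$, Lemma 4.1(a) applies.

(b) Suppose there is no trapping point, and let $i\in\mathcal I$. By Lemma 4.1(a), sensor $i$ is not coupled. The assumption on $A$ then forces $F_{ij}=0$ for all $j\ne i$. Thus $F_{ii}$ is an eigenvalue of $F$ and is negative. Lemma 4.1(b) now gives $A_{ii}\delta_i\le-\rho_i<0$. In summary,

$$
i\in\mathcal I\quad\Longrightarrow\quad A_{ii}<0\ \text{ and }\ F_{ij}=0\text{ for all }j\ne i. \tag{4.5}
$$

After a permutation, $F$ is therefore block triangular. Its diagonal block indexed by the complement of $\mathcal I$ is Hurwitz or empty. Hence $\sum_{i\notin\mathcal I}A_{ii}\le\sum_{i\notin\mathcal I}F_{ii}\le0$. Together with (4.5), this gives $\operatorname{trace}A<0$, a contradiction.

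(c) For $i\in\mathcal I$ we have $A_{ii}\delta_i>-\rho_i$ and $F_{ii}\delta_i<A_{ii}\delta_i<\rho_i$. Apply Lemma 4.1(b). $\square$

**Remark 4.2.** Some restriction on $A$ or $K$ is needed. Take $\Delta=(1,1)$ and

$$
A=\begin{bmatrix}4&1\\3\sqrt2&-7/2\end{bmatrix},\qquad B=e_1,\qquad K=\begin{bmatrix}-1&-4\end{bmatrix}.
$$

Then $K$ is stabilizing and $\operatorname{trace}A=1/2$. At a simple point of $H_{1,k}$ with $k\ge1$, we have $v^+=3(k-q_2)+(x_2-q_2)$ and $v^-=v^++1$. Both are positive if $q_2\le k$, and both are negative otherwise. By symmetry, every simple point of a $1$-wall is a crossing point.

Moreover, $\dot x_2$ is continuous and is nonzero wherever two walls meet. A solution thus approaches such a corner from one side of the $2$-wall, where the $1$-wall can be crossed in only one direction. So crossings of $1$-walls cannot accumulate in finite time. Since $M_{22}=0$, Step 1 of Proposition 4.1 applies to solutions stopped at their first $1$-wall crossing. Its exceptional set stays null when pulled back by the maps $\Phi_s$ with $s$ rational. Step 2 applies as before. The loop is therefore chattering-free.

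For the converse of Proposition 4.3, we must place the poles while prescribing the diagonal of $BK$. Call $d\in\mathbb R^n$ *admissible* if $d_j=0$ whenever $b_j=0$. We use the following hypothesis.

**(H)** For some $i$, we have $b_i\ne0$, no other nonzero row of $B$ is a multiple of $b_i^{\mathsf T}$, and

$$
\operatorname{rank}\begin{bmatrix}sI-A&B\\ e_i^{\mathsf T}&0\end{bmatrix}=n+1\qquad\text{for all }s\in\mathbb C. \tag{4.6}
$$

Condition (4.6) says that the plant with the single output $x_i$ has no invariant zeros.

**Proposition 4.4.** *Assume (H). Let $d$ be admissible, and let $p$ be a real monic polynomial of degree $n$. There is a real $K$ with*

$$
\det(sI-A-BK)=p(s),\qquad (BK)_{jj}=d_j\quad(j=1,\dots,n),
$$

*if and only if the roots of $p$ sum to $\operatorname{trace}A+\sum_jd_j$.*

The case $A=0$, $B=I$ is Mirsky's theorem [13]. Generic eigenvalue completion over $\mathbb C$ is treated in [11]. To obtain real gains we linearize at an infinite gain, an idea from Wang's work on output feedback [15]. We also use Heymann's lemma in the form of [10]: if $(A,B)$ is controllable and $Bw\ne0$, then $(A+BL,Bw)$ is controllable for some $L$.

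*Proof.* Necessity follows by taking traces. For sufficiency, relabel the coordinates so that $i=1$ in (H). Choose $w_0$ with $b_1^{\mathsf T}w_0=1$, and write $Bw_0=(1,\beta^{\mathsf T})^{\mathsf T}$. Put

$$
X=\begin{bmatrix}1&0\\ \beta&I\end{bmatrix},\qquad
X^{-1}AX=\begin{bmatrix}*&a^{\mathsf T}\\ *&\hat A\end{bmatrix},\qquad
X^{-1}B=\begin{bmatrix}b_1^{\mathsf T}\\ \hat B\end{bmatrix}.
$$

Then $\hat Bw_0=0$ and $e_1^{\mathsf T}X=e_1^{\mathsf T}$. In these coordinates, a left null vector of the matrix in (4.6) has first entry zero, because $X^{-1}Bw_0=e_1$. Its last entry can always be chosen to cancel the first column. So (4.6) is equivalent to $\operatorname{rank}[sI-\hat A,\ \hat B]=n-1$ for all $s$, that is, to controllability of $(\hat A,\hat B)$. In particular $\hat B\ne0$, so $b_j\ne0$ for some $j\ge2$.

By (H), there is $w$ with $b_1^{\mathsf T}w=0$ and $b_j^{\mathsf T}w\ne0$ for every nonzero $b_j$ with $j\ge2$. The vector $\gamma=\hat Bw$ has entries $b_j^{\mathsf T}w$, $j\ge2$, so it is nonzero. By Heymann's lemma, choose $L$ such that $(\hat A+\hat BL,\gamma)$ is controllable.

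For $c\in\mathbb R^{n-1}$ and $g\in\mathbb R$, define a gain by its first column and its remaining $n-1$ columns:

$$
K(c,g)=\Big[\;d_1w_0+gw\quad\Big|\quad L+w_0\big(c^{\mathsf T}-a^{\mathsf T}-b_1^{\mathsf T}L\big)+w\,\ell(c)^{\mathsf T}\;\Big].
$$

The entry of $\ell(c)$ in column $j\ge2$ is determined by $(BK)_{jj}=d_j$ if $b_j\ne0$, and is zero otherwise. Thus $\ell$ is affine in $c$, and $BK(c,g)$ has diagonal $d$ for all $c$ and $g$. Direct multiplication gives

$$
X^{-1}\big(A+BK(c,g)\big)X=\begin{bmatrix}\alpha(c)&c^{\mathsf T}\\ \eta(c)+g\gamma&G(c)\end{bmatrix},\qquad G(c)=\hat A+\hat BL+\gamma\,\ell(c)^{\mathsf T},
$$

where $\alpha$ and $\eta$ are affine in $c$ and independent of $g$. The characteristic polynomial of this matrix is

$$
\chi_c(s)-g\,c^{\mathsf T}\operatorname{adj}(sI-G(c))\,\gamma,
$$

where $\chi_c$ is its value at $g=0$. Substituting $c=\varepsilon\theta$ and $g=1/\varepsilon$, we must solve

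$$
\chi_{\varepsilon\theta}(s)-p(s)-\theta^{\mathsf T}\operatorname{adj}\big(sI-G(\varepsilon\theta)\big)\gamma=0. \tag{4.7}
$$

By the trace condition, the left side has degree at most $n-2$ in $s$. So (4.7) is a system of $n-1$ polynomial equations in $(\varepsilon,\theta)\in\mathbb R\times\mathbb R^{n-1}$.

At $\varepsilon=0$ this system is affine in $\theta$. The pair $(G(0),\gamma)$ is controllable, since it differs from $(\hat A+\hat BL,\gamma)$ by feedback. Hence the linear map $\theta\mapsto\theta^{\mathsf T}\operatorname{adj}(sI-G(0))\gamma$ is injective, and so it is a bijection onto the polynomials of degree at most $n-2$. The system therefore has a solution at $\varepsilon=0$ with invertible Jacobian in $\theta$.

The implicit function theorem gives a real solution $\theta(\varepsilon)$ for small $\varepsilon\ne0$. The required gain is $K(\varepsilon\theta(\varepsilon),1/\varepsilon)$. $\square$

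We can now solve Problem 3.3 for generic multi-input plants.

**Proposition 4.5.** *Let $n\ge3$ and $m\ge2$. Assume that (H) holds, that $B$ has no zero row, and that each row of $A$ has at least two nonzero off-diagonal entries. These assumptions are generic. Under them, for every $\Delta$, the following are equivalent.*

*(i) $\operatorname{trace}A<0$.*

*(ii) Some stabilizing gain has finite rate.*

*(iii) For some stabilizing gain, a complete Carathéodory solution starts from almost every point.*

*When they hold, the gains in (ii) contain a nonempty open set.*

*Proof.* Assume (i), and put $\omega=-\operatorname{trace}A/(2n)>0$. Proposition 4.4, with $d_j=\omega$ and $p(s)=(s+\omega)^n$, gives a stabilizing gain for which $BK$ has positive diagonal. Both properties persist for nearby gains. Proposition 4.2 then gives (ii) and the final claim. By (R1), (ii) implies (iii). By Proposition 4.3(b), (iii) implies (i).

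Genericity is clear except for (4.6). Take $i=1$ and $w_0=e_1/B_{11}$ in the preceding proof. The controllability matrix of $(\hat A,\hat B)$ is then a rational function of $(A,B)$. It has full rank when $A$ is the upper shift matrix and $B=[e_1,\ e_n,\ 0,\dots,0]$. Hence it has full rank generically. $\square$

**Remark 4.3.** The equivalence fails on an open set of single-input plants. Let $n\ge3$ and $m=1$. Suppose that $A_{11}$, the off-diagonal entries of $A$, and the entries of $B$ are all positive. The trace may have either sign.

Suppose a stabilizing $K$ has no trapping point. If $K\ge0$ entrywise, then $F$ is a Metzler matrix with $F_{11}>0$, which cannot be Hurwitz. So there is some $i\in\mathcal I$. The derivation of (4.5) did not use the trace, and it gives $K_j=-A_{ij}/b_i<0$ for all $j\ne i$. Thus $1\in\mathcal I$, and (4.5) contradicts $A_{11}>0$.

The trace of the loop can be lowered by adding a controller state. Inserting dynamics before the actuator is a familiar device in sliding mode control [4]. Here one state suffices, whatever the number of inputs.

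**Proposition 4.6.** *Let $(A,B)$ be stabilizable, with $B\ne0$. There is a controller*

$$
u=Kq(x)+wz,\qquad \dot z=Lq(x)+az,\qquad z\in\mathbb R,
$$

*whose unquantized closed loop is Hurwitz and whose quantized closed loop is chattering-free in $\mathbb R^{n+1}$ for every $\Delta$. If $B$ has no zero row, the $n$ sensors have finite rate.*

*Proof.* Choose $w$ with $b_j^{\mathsf T}w\ne0$ for every nonzero $b_j$. Heymann's lemma, applied on the reachable subspace, gives $K_0$ such that $(A+BK_0,Bw)$ has the same reachable subspace as $(A,B)$. This pair is therefore stabilizable.

Put $K=K_0+w\ell^{\mathsf T}$, with $\ell$ chosen so that $(BK)_{jj}=1$ whenever $b_j\ne0$. The pair $(A+BK,Bw)$ is still stabilizable. By the Hautus test, it remains so when an integrator is placed at its input. We can thus choose $L$ and $a$ such that $\tilde A+\tilde M$ is Hurwitz, where

$$
\tilde A=\begin{bmatrix}A&Bw\\0&a\end{bmatrix},\qquad \tilde M=\begin{bmatrix}BK&0\\L&0\end{bmatrix}.
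$$

The closed loop is (2.1) with data $(\tilde A,\tilde M)$. The step assigned to $z$ is arbitrary, since the last column of $\tilde M$ vanishes, and crossings of its walls are not transmissions.

The diagonal of $\tilde M$ is nonnegative, so Proposition 4.1 applies. If $B$ has no zero row, the first $n$ diagonal entries are positive. Proposition 4.2 then bounds the total rate of the $n$ sensors. $\square$

## 5. Numerical issues

The design procedure of [9] shrinks $\mathcal E(P)$ subject to (3.1). Our conditions add the constraints

$$
(BK)_{ii}\ge d_i,\qquad i=1,\dots,n, \tag{5.1}
$$

which are linear in $K$. Although the resulting problem is bilinear, its feasibility has an exact test.

**Proposition 5.1.** *Assume (H). Let $\tau>0$, and let $d\ge0$ be admissible. Then (3.1) and (5.1) are jointly feasible in $(K,P,S_1,S_2)$ if and only if*

$$
\frac{n\tau}2+\sum_{i=1}^nd_i<-\operatorname{trace}A. \tag{5.2}
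$$

*Proof.* If they are feasible, then $F+\frac\tau2I$ is Hurwitz. Its trace is negative, which with (5.1) gives (5.2).

Conversely, Proposition 4.4 gives a gain with $(BK)_{ii}=d_i$ and all poles at $(\operatorname{trace}A+\sum_id_i)/n$. By (5.2), this number is less than $-\tau/2$. So (3.1) is feasible for this gain. $\square$

Thus $-\operatorname{trace}A$ is a budget shared between the decay rate and the margin against chattering.

Constraint (5.1) can be added to Step 2 of [9, Algorithm 1], with the gain of Proposition 4.4 as initialization. The previous gain always satisfies (5.1), so the added constraint never makes that step infeasible.

When $\operatorname{trace}A<0$, a target rate $R$ can also be imposed. Put $\lambda=-\operatorname{trace}A/R$ and fix $\eta_i>0$. The constraints

$$
\begin{bmatrix}\eta_i^2&e_i^{\mathsf T}F\\ \bullet&P\end{bmatrix}\ge0,\qquad
(e^\lambda-1)\Big(\eta_i+\sum_j|M_{ij}|\delta_j\Big)\le\delta_iM_{ii},\qquad i=1,\dots,n,
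$$

are jointly convex in $(P,K)$. By a Schur complement and (4.4), they imply $\lambda_i\ge\lambda$. Any solution that also satisfies (3.1) therefore has rate at most $R$.

## 6. Numerical examples

**Example 6.1** (A multi-input plant). The stabilizable plant of [9, Example 6.2] has equal quantization steps and

$$
A=\begin{bmatrix}-0.5&1.5&4\\4.3&6&5\\3.2&6.8&7.2\end{bmatrix},\qquad
B=\begin{bmatrix}-0.7&-1.3\\0&-4.3\\0.8&-1.5\end{bmatrix}.
$$

Here $\operatorname{trace}A=12.7$, and $|A_{ii}|\delta_i<\rho_i$ for every $i$. By Proposition 4.3(c), every stabilizing gain has a trapping point on the boundary of the dead zone. Since $B$ has no zero row, Proposition 4.6 gives a first-order controller with finite rate. The least order of a stabilizing linear controller with finite rate is exactly one.

**Example 6.2** (Accuracy of the rate bound). Let $\Delta=(1,1)$, $B=I$, and

$$
A=\begin{bmatrix}1&0\\0&-2\end{bmatrix},\qquad
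K=\begin{bmatrix}\mu&-2-\mu\\4-2\mu&2\mu\end{bmatrix},
$$

with $\mu\ge0$ small. The plant is unstable and has trace $-1$. The gain is stabilizing, since $\operatorname{trace}F=3\mu-1$ and $\det F=6$.

Put $y=x-(1,1)$. In the square $(-1,1)^2$, the field is odd in $y$ off the axes. In the first and second quadrants it equals, respectively,

$$
(y_1-1,\ -2y_2+2)\qquad\text{and}\qquad(y_1-1-\mu,\ -2y_2-2+2\mu).
$$

Integration shows that, for $0<r\le1/2$, the solution from $(r,0)$ reaches $(-h(r),0)$ after two crossings and a time $\theta(r)$, where

$$
h(r)=(1+\mu)\left(\sqrt{1+\frac{r(2-r)}{1-\mu}}-1\right),\qquad
\theta(r)=-\ln(1-r)+\frac12\ln\left(1+\frac{r(2-r)}{1-\mu}\right).
$$

*The case $\mu=0$.* Here $0<h(r)<r$ and $h(r)=r-r^2+O(r^3)$. The iterates $r_k$ tend to zero and satisfy $1/r_{k+1}-1/r_k\to1$, so $r_k\sim1/k$. Since $\theta(r)\sim2r$, the first $k$ half-turns take time $(2+o(1))\ln k$. Hence

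$$
N_1(t,x)+N_2(t,x)=e^{(1/2+o(1))t}
$$

on an open set of initial states. The loop is chattering-free but does not have finite rate. So "positive" cannot be weakened to "nonnegative" in the last claim of Proposition 4.2.

*The case $\mu>0$.* The map $h$ is increasing and strictly concave, with $h(0)=0$ and $h'(0)>1$. Its iterates converge to the fixed point

$$
r^*=\frac{4\mu(1+\mu)}{2+\mu+\mu^2}.
$$

The corresponding limit cycle attracts an open set. As $\mu\to0$, its transmission rate is $2/\theta(r^*)\sim1/(2\mu)$.

By (R2), the closed region $\Omega$ bounded by the cycle is strongly forward invariant. On it we may take $\nu_1=1+O(\mu)$ and $\nu_2=2+O(\mu)$, so that $\lambda_1\sim\lambda_2\sim\mu$. Proposition 4.2 then bounds the rate by $(1+o(1))/\mu$, which is asymptotically twice the true value.

## 7. Conclusion

For a linear loop with memoryless quantized sensors, a nonnegative diagonal of $BK$ excludes chattering from almost every initial state. For a stabilizing gain, a positive diagonal gives an explicit rate bound, computed from the ellipsoid of [9]. For generic plants with at least three states and at least two inputs, a stabilizing gain with finite rate exists exactly when the open loop contracts volume.

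Two cases remain open. We have no criterion for static single-input design, where a negative trace does not suffice. For a sensor whose row of $B$ is zero, our results give finitely many transmissions in bounded time, but no bound on the long-run rate.

## References

[1] M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45, 1978.

[2] M. A. Aizerman and F. R. Gantmakher. On the stability of periodic motions. *J. Appl. Math. Mech.* 22, 1958.

[3] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* 158, 2004.

[4] G. Bartolini, A. Ferrara and E. Usai. Chattering avoidance by second-order sliding mode control. *IEEE Trans. Automat. Control* 43, 1998.

[5] F. Ceragioli, C. De Persis and P. Frasca. Discontinuities and hysteresis in quantized average consensus. *Automatica* 47, 2011. arXiv:1001.2620.

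[6] F. Ceragioli and P. Frasca. Consensus and disagreement: the role of quantized behaviors in opinion dynamics. *SIAM J. Control Optim.* 56, 2018. arXiv:1607.01482.

[7] W. Clark and A. Bloch. Invariant forms in hybrid and impact systems and a taming of Zeno. arXiv:2101.11128.

[8] C. De Persis and F. Mazenc. Stability of quantized time-delay nonlinear systems: a Lyapunov–Krasowskii-functional approach. arXiv:0812.2683.

[9] F. Ferrante, F. Gouaisbaut and S. Tarbouriech. On sensor quantization in linear control systems: Krasovskii solutions meet semidefinite programming. *IMA J. Math. Control Inform.* 37(2):395–417, 2020. arXiv:2112.10448.

[10] M. L. J. Hautus. A simple proof of Heymann's lemma. *IEEE Trans. Automat. Control* 22, 1977.

[11] W. Helton, J. Rosenthal and X. Wang. Matrix extensions and eigenvalue completions, the generic case. *Trans. Amer. Math. Soc.* 349:3401–3408, 1997.

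[12] K. H. Johansson, A. Rantzer and K. J. Åström. Fast switches in relay feedback systems. *Automatica* 35, 1999.

[13] L. Mirsky. Matrices with prescribed characteristic roots and diagonal elements. *J. London Math. Soc.* 33:14–21, 1958.

[14] L. Q. Thuan and M. K. Camlibel. On the existence, uniqueness and nature of Carathéodory and Filippov solutions for bimodal piecewise affine dynamical systems. arXiv:1204.4874.

[15] X. Wang. Grassmannian, central projection, and output feedback pole assignment of linear systems. *IEEE Trans. Automat. Control* 41, 1996.
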